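\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A simpler quantum algorithm for A-optimal projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A-optimal projection (AOP) is an iterative method that reduces $m$ data points from dimension $n$ to dimension $k$. For data of polylogarithmic rank and condition number $\kappa$, the main result of Pan \emph{et al}. [Phys. Rev. A 102, 052402 (2020)] is that the $s$th iterate can be prepared as a quantum state, to precision $\epsilon$, in time $O(\frac{s\kappa^6\sqrt{k}}{\epsilon}\polylog\frac{nm}{\epsilon}+\frac{s^2\kappa^4}{\epsilon}\polylog\frac{\kappa k}{\epsilon})$ on $O(\log(nk/\epsilon)+s)$ qubits. We give a short proof of this result under the same assumptions. The algorithm estimates $k$ singular values once, iterates on a classical computer, and writes the answer into the amplitudes. The analysis consists of one telescoping estimate, which shows that the whole iteration magnifies the estimation error by $O(\kappa^2)$, whatever the value of $s$. The proof also gives better bounds: time $O(\frac{\kappa^3}{\epsilon}\polylog\frac{nm}{\epsilon}+s\polylog\frac{s\kappa nm}{\epsilon})$, where the second term is purely classical, and $O(\log(nk/\epsilon))$ qubits.
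\end{abstract}

\maketitle

\section{Introduction}

Many learning tasks begin by replacing high-dimensional data with a low-dimensional representation. Quantum algorithms are known for several methods of this kind, including principal component analysis \cite{LMR} and linear discriminant analysis \cite{CD}. When the reduced data are to be used for regression, a natural method is the A-optimal projection (AOP) of He \emph{et al}. \cite{HZCL}, which is computed iteratively.

Duan \emph{et al}. \cite{DYXL} showed that, after a suitable initialization, the AOP iteration changes only the $k$ singular values of the projection matrix, and they based a quantum algorithm on this fact. Pan \emph{et al}. \cite{Pan} found that the cost of that algorithm is exponential in the number of iterations $s$. They made the dependence quadratic by holding the singular values in digital form and updating them in superposition. Their construction combines Hamiltonian simulation, phase estimation, reversible arithmetic, a fresh amplitude estimation in every iteration, and amplitude amplification. We know of no later simplification of it.

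In this paper, we prove the main result of Ref.~\cite{Pan} with amplitude estimation as the only quantum subroutine. The iteration depends on the data only through $k$ numbers, so we measure these numbers and then iterate classically. Reading out leading singular values is an established idea \cite{LMR,BLZ}. What must be proved is that the readout error does not grow exponentially during $s$ nonlinear steps. We show that a step can enlarge the error only by using up part of a potential whose initial value is about $\ln\kappa$.

Section~\ref{sec:review} recalls the problem and states the result of Pan \emph{et al}. Section~\ref{sec:alg} presents the algorithm and its complexity, Sec.~\ref{sec:disc} compares the two proofs, and Sec.~\ref{sec:concl} concludes. The error estimate is proved in Appendix~\ref{app:error}.

\section{Review of the classical and quantum AOP algorithms}
\label{sec:review}

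\subsection{Review of the AOP iteration}

Let $\widetilde X$ be the real $n\times m$ data matrix, with the graph regularization of Ref.~\cite{HZCL} absorbed into it. AOP seeks an $n\times k$ matrix $A$ with $\|A\|_F\le1$ that minimizes $\mathrm{Tr}[(A^T\widetilde X\widetilde X^TA+\lambda_2I)^{-1}]$, where $\lambda_2>0$ is a constant. Write the singular value decomposition as
\begin{equation}
\widetilde X=\sum_{j=0}^{r-1}\sigma_j|\mathbf u_j\rangle\langle\mathbf v_j|,
\end{equation}
with $1=\sigma_0\ge\dots\ge\sigma_{r-1}\ge1/\kappa$ and $k\le r$. In the formulation of Refs.~\cite{DYXL,Pan}, the iterates are $A^{(i)}=\sum_{j<k}\beta_j^{(i)}|\mathbf u_j\rangle\langle j|$, where $\beta_j^{(0)}=1/\sqrt k$ and
\begin{equation}
\label{eq:rec}
\beta_j^{(i+1)}=\frac{1}{c^{(i+1)}}\left(\beta_j^{(i)}+\frac{\lambda_2}{\sigma_j^2\beta_j^{(i)}}\right).
\end{equation}
The constant $c^{(i+1)}>0$ makes $\beta^{(i+1)}$ a unit vector. The task is to prepare
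\begin{equation}
|\psi_{A^{(s)}}\rangle=\sum_{j=0}^{k-1}\beta_j^{(s)}|\mathbf u_j\rangle^P|j\rangle^R .
\end{equation}
Throughout, $P$, $Q$ and $R$ denote registers of dimensions $n$, $m$ and $k$.

\subsection{Review of the result of Pan \emph{et al}.}

The following assumptions are those of Sec.~II~B and Appendix~A of Ref.~\cite{Pan}.
\begin{enumerate}
\item The rank satisfies $r=O(\polylog(nm))$.
\item A circuit $U_A$ prepares $|\psi_{A^{(0)}}\rangle$ in time $O(\polylog(nm/\epsilon))$ on $O(\log(nk/\epsilon))$ qubits.
\item A circuit $U_X$ prepares, in time $O(\polylog(nm))$, the state
\begin{equation}
|\psi_{\widetilde X}\rangle=\frac{1}{\|\widetilde X\|_F}\sum_{j=0}^{r-1}\sigma_j|\mathbf u_j\rangle^P|\mathbf v_j\rangle^Q .
\end{equation}
\end{enumerate}
Time counts one- and two-qubit gates together with classical bit operations. We regard the gates and the two input circuits as exact. (Errors in unitary operations at most add, so rounding their angles costs only logarithmic factors in time.) As in Ref.~\cite{Pan}, space counts qubits, and it omits those that belong to $U_X$ alone, namely $Q$ and the workspace of $U_X$.

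\begin{theorem}[Main result of Ref.~\cite{Pan}]
\label{thm:main}
Let $s\ge1$ and $0<\epsilon\le1/2$. Under assumptions 1--3, a state within distance $\epsilon$ of $|\psi_{A^{(s)}}\rangle$ can be prepared, with probability at least $9/10$, in time
\begin{equation}
\label{eq:pan}
O\left(\frac{s\kappa^6\sqrt k}{\epsilon}\polylog\frac{nm}{\epsilon}
+\frac{s^2\kappa^4}{\epsilon}\polylog\frac{\kappa k}{\epsilon}\right)
\end{equation}
and space $O(\log(nk/\epsilon)+s)$.
\end{theorem}

Pan \emph{et al}. use assumption 1 to absorb $\|\widetilde X\|_F$ into the polylogarithm, and we use it only for that purpose. Fix a known bound $F\ge\|\widetilde X\|_F$ with $F=O(\polylog(nm))$, for example $F=\sqrt r$. Since $\|\widetilde X\|_F^2\ge k/\kappa^2$,
\begin{equation}
\label{eq:kF}
\sqrt k\le\kappa F .
\end{equation}

\subsection{Review of amplitude estimation}

\begin{theorem}[Theorem 12 of Ref.~\cite{BHMT}]
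\label{thm:ae}
Let $V$ be a unitary circuit, and suppose that measuring $V|0\rangle$ gives an accepted outcome with probability $p$. For any positive integer $M$, amplitude estimation returns $\hat p$ such that
\begin{equation}
|\hat p-p|\le\frac{2\pi\sqrt{p(1-p)}}{M}+\frac{\pi^2}{M^2}
\end{equation}
with probability at least $8/\pi^2$. It uses Fourier transforms of order $M$ and $O(M)$ controlled applications of $V$, $V^\dagger$, and the reflections about $|0\rangle$ and about the accepted subspace.
\end{theorem}

Two standard facts fix the implementation. If $M$ is a power of two, the control register can be replaced by one reused qubit without changing the output distribution \cite{GN,ME}. A one-qubit gate with $q$ controls takes $O(q)$ elementary gates and $O(1)$ extra qubits \cite{Bar}.

\section{A simpler quantum AOP algorithm}
\label{sec:alg}

We first describe the algorithm and check its output. Counting its resources then completes the proof of Theorem~\ref{thm:main}.

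\subsection{The algorithm}

Put $\eta=\epsilon/(12\kappa^2)$.

1. \emph{Estimate the singular values.} For a given $j<k$, prepare $|\psi_{\widetilde X}\rangle^{PQ}|j\rangle^R$ and apply $U_A^\dagger$ to $PR$. Accept if all qubits on which $U_A$ acts are zero. Because
\begin{equation}
\langle\psi_{A^{(0)}}|^{PR}\left(|\psi_{\widetilde X}\rangle^{PQ}|j\rangle^R\right)
=\frac{\sigma_j}{\sqrt k\,\|\widetilde X\|_F}|\mathbf v_j\rangle^Q ,
\end{equation}
the acceptance probability is
\begin{equation}
\label{eq:p}
p_j=\frac{\sigma_j^2}{k\|\widetilde X\|_F^2}\ge\frac{1}{k\kappa^2F^2}.
\end{equation}
Apply Theorem~\ref{thm:ae}, taking for $M$ the least power of two with $M\ge16\kappa F\sqrt k/\eta$. With probability at least $8/\pi^2$, the relative error is at most $\pi\eta/8+\pi^2\eta^2/256<\eta/2$.

For each $j<k$, let $\hat p_j$ be the median of $O(\log(2k))$ such runs. By Hoeffding's inequality and a union bound, with probability at least $19/20$ we have $|\ln(\hat p_j/p_j)|\le\eta$ for all $j$. We assume this from now on; other runs count as failures and can be stopped at the time limit. Set $\hat\sigma_j=\sqrt{\hat p_j/\hat p_0}$. Since $\sigma_j=\sqrt{p_j/p_0}$,
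\begin{equation}
\label{eq:sigma}
\hat\sigma_j=e^{\delta_j}\sigma_j,\qquad|\delta_j|\le\eta .
\end{equation}

2. \emph{Iterate classically.} Run $s$ rounds of Eq.~(\ref{eq:rec}) with $\hat\sigma_j$ in place of $\sigma_j$, in $b$-bit floating-point arithmetic. Explicitly, start from $y^{(0)}=(1,\dots,1)$. In round $i$, normalize $y^{(i)}$, evaluate the bracket in Eq.~(\ref{eq:rec}), and store the result as $y^{(i+1)}$.

Each new entry is given by a formula with $O(k)$ sums, products, quotients and square roots of positive numbers. There is no cancellation, so its relative rounding error in this round is $O(k2^{-b})$. For a suitable $b=O(\log(sk/\eta))$, the unit vectors $\hat\beta^{(i)}=y^{(i)}/\|y^{(i)}\|$ therefore satisfy $\hat\beta^{(0)}=\beta^{(0)}$ and
\begin{equation}
\label{eq:pert}
\hat\beta_j^{(i+1)}\propto e^{\xi_j^{(i)}}\left(\hat\beta_j^{(i)}+\frac{\lambda_2}{\hat\sigma_j^2\hat\beta_j^{(i)}}\right),
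\quad|\xi_j^{(i)}|\le\frac{\eta}{s},
\end{equation}
where the omitted factor is positive and independent of $j$. Appendix~\ref{app:error} deduces from Eqs.~(\ref{eq:sigma}) and (\ref{eq:pert}) that
\begin{equation}
\label{eq:close}
\|\hat\beta^{(s)}-\beta^{(s)}\|\le\epsilon .
\end{equation}

3. \emph{Rotate and measure.} Prepare $|\psi_{A^{(0)}}\rangle$ and one more qubit. For each $j<k$, controlled on $R$ holding $j$, rotate this qubit from $|0\rangle$ so that the amplitude of $|1\rangle$ becomes $\hat\beta_j^{(s)}$. Then measure it. The outcome $1$ has probability $\frac1k\sum_j(\hat\beta_j^{(s)})^2=1/k$ and leaves the state
\begin{equation}
\sum_{j=0}^{k-1}\hat\beta_j^{(s)}|\mathbf u_j\rangle|j\rangle ,
\end{equation}
which is within $\epsilon$ of $|\psi_{A^{(s)}}\rangle$ by Eq.~(\ref{eq:close}). Attempt this step up to $3k$ times. All attempts fail with probability at most $e^{-3}<1/20$, so the algorithm succeeds with probability at least $9/10$.

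\subsection{The complexity of the algorithm}

Step 1 makes $O(kM\log(2k))$ calls to the input circuits and reflections, where $M=O(\kappa^3F\sqrt k/\epsilon)$. Step 2 performs $O(sk)$ arithmetic operations on $b$-bit numbers. (The exponents are also short, since by Eq.~(\ref{eq:drop}) the entries of $\hat\beta^{(i)}$ stay within a factor $O(\kappa^2)$ of one another.) Each attempt in step 3 uses $U_A$ once and $k$ controlled rotations. Table~\ref{tab:cost} collects these costs.

\begin{table}[htb]
\caption{\label{tab:cost}Cost of the three steps.}
\begin{ruledtabular}
\begin{tabular}{lc}
Step & Time\\ \hline
1 (quantum) & $O((\kappa^3k^{3/2}F/\epsilon)\polylog(nm/\epsilon))$\\
2 (classical) & $O(sk\polylog(s\kappa k/\epsilon))$\\
3 (quantum) & $O(k^2\polylog(nm/\epsilon))$\\
\end{tabular}
\end{ruledtabular}
\end{table}

By Eq.~(\ref{eq:kF}), the bound for step 1 covers step 3. The total time is thus
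\begin{equation}
\label{eq:time}
O\left(\frac{\kappa^3k^{3/2}F}{\epsilon}\polylog\frac{nm}{\epsilon}
+sk\polylog\frac{s\kappa k}{\epsilon}\right).
\end{equation}
Only $O(1)$ qubits are needed beyond those of the two input circuits, so the space is $O(\log(nk/\epsilon))$.

It remains to compare Eq.~(\ref{eq:time}) with Eq.~(\ref{eq:pan}). Equation~(\ref{eq:kF}) gives $\kappa^3k^{3/2}F\le\kappa^5\sqrt kF^3$ and $k\le\kappa\sqrt kF$. For fixed $a$ we have $\log^a\kappa=O(\kappa)$, and also $k\log^as=O(k\log^ak+s)$, as the cases $s\le k^2$ and $s>k^2$ show. Since $F$ is polylogarithmic and $k\le n$, the time is
\begin{equation}
O\left(\Big(\frac{\kappa^5}{\epsilon}+s\kappa^2\Big)\sqrt k\,\polylog\frac{nm}{\epsilon}+s^2\right).
\end{equation}
This is within Eq.~(\ref{eq:pan}), and Theorem~\ref{thm:main} is proved. Substituting $k\le r$ and $F=\sqrt r$ directly into Eq.~(\ref{eq:time}) gives the sharper bound in the abstract.

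\section{Discussion}
\label{sec:disc}

Most of the work in Ref.~\cite{Pan} comes from iterating in superposition. Each constant $c^{(i)}$ must be estimated by rerunning the earlier rounds, and each old iterate must be erased by solving a quadratic equation and selecting the right root. The analysis then requires an ordering theorem for the $\beta_j^{(i)}$, a bound on the condition number of every $A^{(i)}$, and bounds on the $c^{(i)}$ and the success probabilities. In the present algorithm $c^{(i)}$ is the norm of a stored vector, nothing is uncomputed, and the final success probability is exactly $1/k$. The argument has no case distinction on $\lambda_2$.

The proof also settles two points in the earlier analysis. First, Sec.~III~B of Ref.~\cite{Pan} bounds the error made in a single iteration, whereas Eq.~(\ref{eq:close}) bounds the error accumulated over all of them. Second, that section estimates $c^{(i)}$ by $O(\kappa^2/\epsilon)$ calls to a circuit whose own cost is proportional to $1/\epsilon$. As we read it, this count yields $1/\epsilon^2$ in the first term of Eq.~(\ref{eq:pan}). Our estimations are not nested, and they give the stated $1/\epsilon$.

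The price of the method is that the $k$ singular values are handled one at a time. It stores $O(k)$ classical numbers, where Ref.~\cite{Pan} stores the $O(s)$ constants $c^{(i)}$. If the polylogarithmic quantity $F$ is displayed, our quantum cost carries the factor $k^{3/2}F$, while theirs carries $\sqrt kF^2$. Under assumption 1 this difference does not matter, as shown above.

\section{Conclusion}
\label{sec:concl}

We have proved the time and space bounds of Pan \emph{et al}. for the quantum AOP problem by estimating the singular values once and running the iteration classically. One stability estimate suffices to justify this. As a by-product, neither the number of quantum gates nor the number of qubits depends on the number of iterations.

\appendix

\section{The error of $\beta^{(s)}$ after $s$ iterations}
\label{app:error}

For $x\in\mathbb R^k$ let $\osc(x)=\max_jx_j-\min_jx_j$. This is a seminorm that vanishes on constant vectors. Functions and products of vectors are taken entrywise. The identity $x_jy_j-x_ly_l=x_j(y_j-y_l)+y_l(x_j-x_l)$ gives
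\begin{equation}
\label{eq:prod}
\osc(xy)\le\|x\|_\infty\osc(y)+\|y\|_\infty\osc(x).
\end{equation}
Measuring positive vectors by the oscillation of their logarithms is the idea behind Hilbert's projective metric \cite{Birk}. The change of variables below is suggested by the fact that Eq.~(\ref{eq:rec}) is a scaled form of Newton's iteration $x\mapsto(x+1/x)/2$, familiar from the polar decomposition \cite{High}. We use no result from either source.

\begin{theorem}
\label{thm:stab}
Let $\lambda_2>0$, $\sigma_j\in[1/\kappa,1]$, $0<\epsilon\le1$ and $\eta=\epsilon/(12\kappa^2)$. Suppose that the unit vectors $\hat\beta^{(0)}=\beta^{(0)},\hat\beta^{(1)},\dots,\hat\beta^{(s)}$ obey Eqs.~(\ref{eq:sigma}) and (\ref{eq:pert}). Then $|\ln(\hat\beta_j^{(s)}/\beta_j^{(s)})|\le\epsilon$ for every $j$, and $\|\hat\beta^{(s)}-\beta^{(s)}\|\le\epsilon$.
\end{theorem}

\begin{proof}
For $\tau\in[0,1]$, let $z^{(i)}(\tau)$ be the unit vectors produced by Eqs.~(\ref{eq:sigma}) and (\ref{eq:pert}) when every $\delta_j$ and $\xi_j^{(i)}$ is multiplied by $\tau$. They are positive and smooth in $\tau$, with $z^{(i)}(0)=\beta^{(i)}$ and $z^{(i)}(1)=\hat\beta^{(i)}$. Define
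\begin{equation}
t_j^{(i)}=\ln\frac{e^{\tau\delta_j}\sigma_jz_j^{(i)}}{\sqrt{\lambda_2}} .
\end{equation}
Multiplying the bracket in the recursion by $e^{\tau\delta_j}\sigma_j/\sqrt{\lambda_2}$ turns it into $2\cosh t_j^{(i)}$. Hence
\begin{equation}
\label{eq:cosh}
t_j^{(i+1)}=\ln\cosh t_j^{(i)}+\tau\xi_j^{(i)}+C_i(\tau),
\end{equation}
where $C_i$ does not depend on $j$. Fix $\tau$ and put $d_i=\osc(\tanh t^{(i)})$.

(1) \emph{The sum of the $d_i$ is bounded.} Let $J$ be the interval from the smallest to the largest entry of $t^{(i)}$. The derivative of $\ln\cosh x$ is $\tanh x$, and
\begin{equation*}
|\tanh x|\le\tfrac12(1+\tanh^2x)=1-\tfrac12\tanh'x .
\end{equation*}
Integration over $J$ gives
\begin{equation*}
\osc(\ln\cosh t^{(i)})\le\int_J|\tanh x|\,dx\le\osc(t^{(i)})-\frac{d_i}{2}.
\end{equation*}
By Eq.~(\ref{eq:cosh}), therefore,
\begin{equation}
\label{eq:drop}
\osc(t^{(i+1)})\le\osc(t^{(i)})-\frac{d_i}{2}+\frac{2\eta}{s}.
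\end{equation}
Since $z^{(0)}$ has equal entries, $\osc(t^{(0)})\le\ln\kappa+2\eta$. Summing Eq.~(\ref{eq:drop}) and using $\osc(t^{(s)})\ge0$, we find
\begin{equation}
\label{eq:sum}
\sum_{i=0}^{s-1}d_i\le2\ln\kappa+8\eta .
\end{equation}

(2) \emph{Round $i$ magnifies the error by at most $1+d_i$.} Write a dot for $d/d\tau$, so that $\dot t_j^{(i)}=\delta_j+\dot z_j^{(i)}/z_j^{(i)}$, and put $E_i=\osc(\dot t^{(i)})+\eta$. As $z^{(i)}$ is a unit vector, $\sum_jz_j^{(i)}\dot z_j^{(i)}=0$. The average of the $\dot t_j^{(i)}$ with weights $(z_j^{(i)})^2$ thus equals the same average of the $\delta_j$, which lies in $[-\eta,\eta]$. It follows that
\begin{equation}
\label{eq:sup}
\|\dot t^{(i)}\|_\infty\le E_i .
\end{equation}
Differentiating Eq.~(\ref{eq:cosh}) gives
\begin{equation*}
\dot t_j^{(i+1)}=\tanh(t_j^{(i)})\,\dot t_j^{(i)}+\xi_j^{(i)}+\dot C_i .
\end{equation*}
From Eqs.~(\ref{eq:prod}) and (\ref{eq:sup}) and $|\tanh|\le1$ we obtain
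\begin{equation}
\label{eq:grow}
E_{i+1}\le(1+d_i)E_i+\frac{2\eta}{s}.
\end{equation}

Now $E_0=\osc(\delta)+\eta\le3\eta$ and $e^{8\eta}\le e^{2/3}<2$. Equations~(\ref{eq:grow}) and (\ref{eq:sum}) give
\begin{equation}
E_s\le(3\eta+2\eta)\exp\Big(\sum_{i=0}^{s-1}d_i\Big)\le10\kappa^2\eta .
\end{equation}
Hence $|\dot z_j^{(s)}/z_j^{(s)}|\le E_s+\eta\le\epsilon$ for all $j$ and $\tau$, and so also $\|\dot z^{(s)}\|\le\epsilon$. Integrating these two inequalities over $\tau\in[0,1]$ proves the theorem.
\end{proof}

\end{document}
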